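# THE PRICE OF UNKNOWN DEPENDENCE IN CERTIFYING LLM SERVING UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator with one incumbent LLM and $K$ candidates must choose among retention, replacement and cascading, with error probability at most $\delta$. For a fixed, identifiable finite class of environments, the optimal evaluation cost is asymptotically $C^\star\log(1/\delta)$, where $C^\star$ is the characteristic cost. We determine how closely this benchmark can be approached at a given $\delta$ when the joint law of the binary outcomes is unrestricted. We assume that any subset of candidates can be run on a query at unit cost per candidate, that serving charges are bounded away from 0 and 1, and that the decision gap is at least $K^{-\nu}$ for a fixed $\nu\ge1$. For large $K$ and $\delta\le1/K$, the best worst-case ratio of expected cost to the benchmark is
$$\Theta\!\left(1+\frac{K}{\log(K\log(1/\delta))}\right).$$
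If $\log(1/\delta)$ is superpolynomial in $K$, the ratio is $(1+o(1))\max\{1,K/\log_2\log(1/\delta)\}$. Uniform constant-factor optimality therefore requires $\delta$ to be doubly exponentially small in $K$. When $\log(1/\delta)\gg\log^2K$, using $m$ free calibration prompts to choose the certifier replaces $\log(1/\delta)$ by $m+\log(1/\delta)$ in both formulas.

## 1 INTRODUCTION

Updating a large language model (LLM) service requires evidence that the chosen configuration is the best one. Running several models on the same query can make this evidence cheaper, because the outcome of one model may predict the outcomes of others. Anonymous (2026) measure the saving through a *characteristic certification cost* $C^\star$. Their TRACK-AND-CERTIFY procedure has expected cost $(1+o(1))C^\star\log(1/\delta)$ as $\delta\to0$, on a fixed finite class satisfying identifiability and support conditions.

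A small environment class tells the certifier a great deal about how the models depend on one another. The diagnostics of Anonymous (2026) examine three ways of going beyond their guarantee: allowing every joint law as an alternative, learning the design from calibration prompts, and working at finite confidence. The results are largely encouraging for five candidates. *We ask how much of the guarantee survives these three changes as the pool grows.*

Write $L=\log(1/\delta)$. Roughly, a certifier with $m$ calibration prompts can exploit dependence among $\log_2(m+L)$ models at a time, and in the worst case no more. The characteristic cost also gives credit for dependence among larger groups. The resulting loss is a factor of about $K/\log_2(m+L)$.

Under the assumptions of Section 3, and for large $K$ and $\delta\le1/K$, we prove the following.

- **A finite-confidence lower bound.** For any library of $N$ valid certifiers, there is one law on which every member loses a factor of at least $(1-o(1))K/(\log_2(L+\log N)+10\log_2K)$. This covers all procedures that use history to select a valid certifier.
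- **Matching certifiers.** One procedure loses $O(K/\log K)$ without calibration. A second attains the leading constant of the lower bound when $m+L$ is superpolynomial in $K$ and $L\gg\log^2K$.
- **A limit on evaluation-family selection.** Deciding whether joint evaluation saves nothing or saves a fixed factor $r>1$ can require $2^{(1-o(1))K/(2r)}$ prompts. On the same laws, $O(K^2\log K)$ prompts determine the serving decision with high probability.

## 2 RELATED WORK

**Joint evaluation of dependent models.** We use the serving model and characteristic cost of Anonymous (2026). Saad et al. (2023) study best-arm identification with simultaneous queries and additive costs, and give algorithms that adapt to unknown covariances. Schaden and Ullmann (2020) and Cowen-Breen et al. (2026) allocate samples over subsets of models for linear estimation. The benchmark $C^\star$ also rewards nonlinear dependence, which drives our lower bound.

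**Finite-confidence limits of instance optimality.** Tracking attains characteristic constants asymptotically (Garivier and Kaufmann, 2016). These constants can be unattainable at moderate confidence (Simchowitz et al., 2017; Chen et al., 2017), and Wagenmaker and Foster (2023) study the cost of learning an optimal allocation. For the serving problem we find the order of the worst-case loss throughout $\delta\le1/K$, and its leading constant at high confidence. Our obstruction also differs from allocation learning: a single known allocation witnesses the small characteristic cost of all our hard laws.

**Techniques.** Lower bounds from unlearnable random tables appear in Robins and Ritov (1997). Sarkar and Baichoo (2026) use an unknown outcome table to separate general accuracy audits from audits tailored to that table. Our tables have no visible row labels, and the candidates' own outcomes identify the row. We handle libraries by presampling (Unruh, 2007; Göös et al., 2016; Coretti et al., 2018). The upper bounds use an eluder-type counting argument (Russo and Van Roy, 2013) and e-variables from reverse information projections (Grünwald et al., 2024; Larsson et al., 2025).

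## 3 LLM SERVING UPDATES UNDER UNKNOWN DEPENDENCE

### 3.1 CONFIGURATIONS AND EVALUATION ACTIONS

Fix $c_0\in(0,1/4]$ and $\nu\ge1$. Unless stated otherwise, constants and the meaning of "large $K$" depend only on these two numbers. Logarithms without a subscript are natural.

A query produces $Y=(Y_B,Y_1,\dots,Y_K)\in\{0,1\}^{K+1}$ with an arbitrary unknown law $p$. The known serving charges $c_B,c_1,\dots,c_K$ lie in $[c_0,1-c_0]$. The set $\Pi$ consists of $2K+1$ configurations, with utilities
$$u_B=Y_B-c_B,\qquad u_j=Y_j-c_j,\qquad u_{B\to j}=u_B+(1-Y_B)(Y_j-c_j).$$
When the maximizer $\star$ of expected utility is unique, put
$$g_b=u_\star-u_b,\qquad \Delta_b=\mathbb E_pg_b,\qquad \Delta(p)=\min_{b\ne\star}\Delta_b.$$

Every nonempty $S\subseteq[K]$ is an evaluation action. It costs $|S|$ and reveals $Y^S=(Y_B,(Y_j)_{j\in S})$ on a fresh query. We write $p_S$ for the law of $Y^S$.

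### 3.2 FIXED-CONFIDENCE CERTIFICATION

A certifier may be adaptive and randomized. It is *$\delta$-correct* if, under every law, it returns a suboptimal configuration with probability at most $\delta$, and it stops almost surely whenever the optimum is unique.

For a design $n=(n_S)\ge0$, let $I_n(q)=\sum_Sn_SD(p_S\|q_S)$, where $D$ is KL divergence. The design is *feasible* if $I_n(q)\ge1$ for every law $q$ under which $\star$ is suboptimal. Define
$$C^\star(p)=\inf\Big\{\sum_S|S|\,n_S:\ n\text{ is feasible}\Big\}.$$
Every $\delta$-correct certifier with $\delta<1/2$ satisfies
$$\mathbb E_p[\mathrm{cost}]\ge\mathrm{kl}(1-\delta,\delta)\,C^\star(p).\tag{1}$$
This is Theorem 1 of Anonymous (2026). Its proof treats one alternative at a time and does not need a finite class.

An *$m$-calibrated certifier* receives $m$ independent draws of $Y$ for free. It uses them to choose a $\delta$-correct certifier, which then runs on fresh queries. This extends the history-guided design of Anonymous (2026), since history may now choose the sampling and stopping rules as well as the action family.

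### 3.3 THE CERTIFICATION OVERHEAD

Define
$$\Gamma_m(K,\delta)=\sup_{\text{charges}}\ \inf_{m\text{-calibrated certifiers}}\ \sup_{p:\,\Delta(p)\ge K^{-\nu}}\ \frac{\mathbb E_p[\mathrm{cost}]}{C^\star(p)L}.$$
The gap condition restricts only the laws on which cost is measured. Correctness is required on all laws.

**Theorem 1 (Price of unknown dependence).** *Let $K$ be large and $\delta\le1/K$. If $m=0$ or $L\ge\log^2K$, then*
$$\Gamma_m(K,\delta)=\Theta\!\left(1+\frac K{\log(K(m+L))}\right).\tag{2}$$
*If $K\to\infty$, $L/\log^2K\to\infty$ and $\log(m+L)/\log K\to\infty$, then*
$$\Gamma_m(K,\delta)=(1+o(1))\max\left\{1,\frac K{\log_2(m+L)}\right\}.\tag{3}$$

In the regime of (3), the threshold for a fixed overhead $r>1$ is $m+L=2^{(1+o(1))K/r}$. Appendix C.3 derives Theorem 1 from the results of the next two sections.

## 4 A FINITE-CONFIDENCE LOWER BOUND

In this section $\epsilon>0$ is a small fixed number, $K\ge K_0(\epsilon)$, and the constants in $O(\epsilon)$ are absolute.

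### 4.1 RANDOM OUTCOME TABLES

Set $c_B=1/4$, $c_j=1/2$ and $\theta=4/K$. A table $T\in\{0,1\}^{M\times K}$ defines a law $p_T$ as follows. The incumbent succeeds with probability $1/2$, in which case all candidates fail. Otherwise the candidate outcomes form a uniformly random row of $T$.

Let $\bar T_j$ be the mean of column $j$. Cascade $j$ gains $(\bar T_j-1/2)/2$ over retention, and every replacement loses at least $1/4$.

Let $P$ be the prior with independent $\mathrm{Bernoulli}(1/2-\theta)$ entries, and put $s=\lceil\log_2M+3\log_2K\rceil$. Call $T$ *regular* if

1. $|\bar T_j-(1/2-\theta)|\le\epsilon\theta$ for every $j$; and
2. at most a fraction $K^{-2}$ of the rows share their first $s$ entries with another row.

Let $C^\star_{\rm S}$ be the characteristic cost when only singleton actions are allowed.

**Proposition 1 (Cost of a regular table).** *Suppose $M\ge K^4$ and $s<K$. A table drawn from $P$ is regular with probability $1-O(1/K)$. For every regular table, retention is optimal, $\Delta(p_T)\ge1/K$, and*
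$$C^\star(p_T)\le(1+O(\epsilon))\frac{s}{\theta^2},\qquad C^\star_{\rm S}(p_T)\ge(1-O(\epsilon))\frac K{\theta^2}.$$

The first $s$ candidates almost always identify the row. A certifier that knows $T$ can therefore estimate all $K$ rescue rates from these candidates. Checking that the table's predictions hold takes only $O(1/(\epsilon\theta))$ full-feedback queries per unit of evidence. Appendix B.1 contains the proof.

### 4.2 A LOWER BOUND FOR EVERY LIBRARY

A certifier that does not know $T$ learns at most one entry from each candidate evaluation. Choosing the best member of a large library does little to remove this obstacle.

**Theorem 2 (Library lower bound).** *Use the charges above and let $\delta\le1/K$. For any collection of $N$ $\delta$-correct certifiers, there is a law $p$ with $\Delta(p)\ge1/K$ on which every member satisfies*
$$\mathbb E_p[\mathrm{cost}]\ge(1-O(\epsilon))\max\left\{1,\frac K{\log_2(L+\log N)+10\log_2K}\right\}C^\star(p)L.$$

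The proof is in Appendix B.2. An $m$-calibrated certifier chooses from at most $2^{m(K+1)}$ certifiers, one for each possible history. The bound therefore holds even for its most favorable history.

### 4.3 CONSEQUENCES FOR EVALUATION-FAMILY SELECTION

Anonymous (2026) select an action family by thresholding a ratio of characteristic costs. On their pools, this choice stabilizes with fewer prompts than the serving decision does. For the all-subset ratio $R=C^\star_{\rm S}/C^\star$, the order can be reversed by an exponential margin.

**Corollary 1 (Detecting the value of joint feedback).** *Fix $r>1$ and use the charges above. Suppose a test uses $m$ full-feedback prompts to distinguish $R(p)=1$ from $R(p)\ge r$, with success probability at least $2/3$ on all such laws with $\Delta(p)\ge1/K$. Then $m\ge2^{(1-o(1))K/(2r)}$.*

Appendix B.3 gives the proof. By Hoeffding's inequality, $O(K^2\log K)$ prompts identify the optimal configuration on these laws with probability $1-1/K$.

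## 5 MATCHING CERTIFIERS

### 5.1 REGRESS-AND-CERTIFY

Our first procedure predicts most utility differences from a small random set of configurations. It uses full feedback to fit the predictions and bound their errors. Set
$$s=\lfloor\tfrac18\log_2K\rfloor,\qquad k=\lceil K^{1/4}\rceil,\qquad w=\lceil K/\log K\rceil.$$
Phase $i=1,2,\dots$ uses fresh data and the parameters
$$C=2^i,\qquad \mu=C/s,\qquad \ell=\log(K^3i^2/\delta).$$
Let $\kappa$ be a large constant depending on $c_0$. We write UCB for an empirical Bernstein upper confidence bound with failure probability $e^{-\ell}$. Let $u_b^+\ge u_b$ be the utility obtained by setting the candidate outcome in $u_b$, if any, to 1. It depends only on $Y_B$.

**Subroutine COMPARE$(H)$, for $H\subseteq\Pi$ with $|H|\le k$.**

1. Draw a list $J$ of $k$ independent uniform configurations.
2. Buy $s$ batches of $\lfloor\mu\rfloor$ full-feedback queries. For each batch, each $a\in H$ and each $b\in\Pi$, regress $u_b-u_a$ on $(1,u_a,(u_{b'})_{b'\in J})$ by minimum-norm least squares. Truncate the predictor $f$ to $[-3,3]$. An empty batch gives $f=0$.
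3. Buy sample 1, consisting of $\lceil\kappa\mu\ell\rceil$ full-feedback queries. Buy sample 2, consisting of $\lceil\kappa Cks^2\ell\rceil$ joint evaluations of candidate 1 and the candidates used in $H\cup J$.
4. Return $U(b,a)$, the minimum of $\mathrm{UCB}_2(u_b^+-u_a)$ and the $s$ numbers $\mathrm{UCB}_1(u_b-u_a-f)+\mathrm{UCB}_2(f)$.

A *direct comparison* evaluates a list of configurations jointly on $\lceil\kappa C\ell\rceil$ queries. A member $a$ *wins* if $\mathrm{UCB}(u_b-u_a)<0$ for all other members $b$.

**Algorithm 1: one phase of REGRESS-AND-CERTIFY.**

1. Form $H$ from $k$ independent uniform configurations and run COMPARE$(H)$. Shortlist the $w$ configurations $b$ with the largest values of $\min_{a\in H}U(b,a)$.
2. Compare the shortlist directly. Let $\hat a$ be a winner, or end the phase if there is none.
3. Run COMPARE$(\{\hat a\})$. End the phase if more than $w$ rivals have $U(b,\hat a)\ge0$.
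4. Compare $\hat a$ directly with these rivals, and return it if it wins.

**Theorem 3 (Certification without calibration).** *For large $K$ and $\delta\le1/K$, REGRESS-AND-CERTIFY is $\delta$-correct. On every law with a unique optimum,*
$$\mathbb E_p[\mathrm{cost}]=O\!\left(\frac K{\log K}\,C^\star(p)\,\big[L+\log\log(3+C^\star(p))\big]\right).$$

No lower bound on the gap is needed here. The proof is in Appendix C.1.

### 5.2 HISTORY-GUIDED CERTIFICATION

Replacing every action larger than $s$ by full feedback multiplies the cost of a design by at most $K/s$. Our second procedure learns an allocation and a sequential test for the remaining actions. The full-feedback test function has $2^{K+1}$ values, but a linear identity determines it from the test functions of the small actions. Thus $2^s\,\mathrm{poly}(K)$ prompts suffice.

**Theorem 4 (Calibration–cost tradeoff).** *There is an integer $A=A(c_0,\nu)$ with the following property. Let $K$ be large, $\delta\le1/K$, $\epsilon\in[1/K,1/8]$, $s\in\{2,\dots,K\}$ and $m\ge2^sK^A$. Some $m$-calibrated certifier satisfies*
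$$\mathbb E_p[\mathrm{cost}]\le(1+A\epsilon)\,\frac Ks\,C^\star(p)\left(L+\frac{A\log^2K}{\epsilon}\right)$$
*for every $p$ with $\Delta(p)\ge K^{-\nu}$.*

Appendix C.2 gives the construction and proof. Taking $s=K$ and fixing the best history shows that each such $p$ has its own $\delta$-correct certifier of cost $(1+o(1))C^\star(p)L$, provided $L/\log^2K\to\infty$. In this range the benchmark is attainable law by law, so the overhead comes entirely from not knowing the law.

## 6 CONCLUSION AND LIMITATIONS

Under unrestricted dependence, the characteristic cost includes savings that can take exponentially many observations to learn. Theorem 1 quantifies how much of the saving is available at a given confidence level and calibration size.

The results are worst-case and asymptotic in $K$, and give no numerical bound for five-candidate pools. They assume equal evaluation prices and access to all subsets, whereas the experiments of Anonymous (2026) use singletons, pairs and full feedback. The procedure in Theorem 4 is not claimed to be computationally efficient. We do not determine the overhead for $\delta>1/K$, its dependence on large $m$ when $L<\log^2K$, or its leading constant outside the regime of (3).

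## A SUPPLEMENTARY MATERIAL FOR SECTION 3

All utilities lie in $[-2,1]$, so their differences lie in $[-3,3]$. Let $y^-$ be the outcome on which the models used by $\star$ fail and all other models succeed. Inspecting the three utility formulas gives $g_b(y^-)\le-c_0$ for every $b\ne\star$.

**Lemma 1 (Approximate alternatives).** *Let $n$ be feasible, $b\ne\star$ and $t\in[0,1/2]$. If $\mathbb E_qg_b\le c_0t$, then $I_n(q)\ge1-2t\sum_Sn_S$.*

*Proof.* For $t>0$, let $q'$ be the mixture of $q$ and the point mass at $y^-$ with weights $1-t$ and $t$. Then $\mathbb E_{q'}g_b<0$, so $I_n(q')\ge1$. Since $q'\ge(1-t)q$, we have $D(p_S\|q'_S)\le D(p_S\|q_S)+2t$. The case $t=0$ follows by letting $t\downarrow0$. □

We also use
$$\frac1{\log(4/c_0)}\le C^\star(p)\le\frac{18K}{\Delta(p)^2}.\tag{4}$$
For the lower bound, mix $p$ with the point mass at $y^-$, giving $p$ weight $c_0/4$. This is an alternative with divergence at most $\log(4/c_0)$. For the upper bound, Pinsker's inequality gives $D(p_S\|q_S)\ge\Delta_b^2/18$ whenever $\mathbb E_qg_b\le0$ and $Y^S$ determines $g_b$. Apply this with $S=[K]$.

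## B SUPPLEMENTARY MATERIAL FOR SECTION 4

### B.1 CHARACTERISTIC COST OF A REGULAR TABLE

**Regularity.** The first condition fails with probability at most $2Ke^{-2\epsilon^2\theta^2M}$. Two rows agree on their first $s$ entries with probability $(1/2+2\theta^2)^s\le2^{1-s}$. The expected fraction of rows with a repeated prefix is thus at most $2K^{-3}$, and Markov's inequality handles the second condition. A regular table has gap at least $(1-\epsilon)\theta/2\ge1/K$.

**A feasible design.** Write $p=p_T$ and use only
$$n_{[s]}=\frac1{(1-9\epsilon)\theta^2},\qquad n_{[K]}=\frac8{\epsilon\theta}.$$
Let $X=(Y_1,\dots,Y_s)$. Let $f_j(x)$ be entry $j$ of the first row with prefix $x$, or zero if there is no such row. The event
$$E=\{Y_B=0,\ Y_j\ne f_j(X)\text{ for some }j\}$$
has $p(E)\le K^{-2}\le\epsilon\theta/2$. Consider any alternative $q$.

If a replacement beats retention under $q$, then $D(p\|q)\ge1/288$ by Pinsker's inequality. If $q(E)\ge\epsilon\theta$, then
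$$D(p\|q)\ge\frac{(q(E)-p(E))^2}{2q(E)}\ge\frac{\epsilon\theta}8.$$
In both cases full feedback supplies one unit of information.

Otherwise $q(E)<\epsilon\theta$ and some cascade $j$ beats retention. Put $h=(1-Y_B)(1/2-f_j(X))$. Since $|h-g_{B\to j}|\le\mathbf 1_E$,
$$\mathbb E_qh\le\epsilon\theta,\qquad \mathbb E_ph\ge(1-2\epsilon)\theta/2,\qquad \mathbb E_ph^2=1/8.$$
The variational inequality for KL divergence gives
$$D(p_{[s]}\|q_{[s]})\ge\mathbb E_p\log(1+4\theta h)-\log\mathbb E_q(1+4\theta h)\ge(1-8\epsilon)\theta^2-O(\theta^3).$$
The design is therefore feasible. Its cost is $\theta^{-2}\big(s/(1-9\epsilon)+32/\epsilon\big)$, and $32/\epsilon\le\epsilon s$ for large $K$.

**Singletons.** Raise candidate $j$'s rescue probability to $1/2$ while preserving the law of $(Y_B,Y_i)$ for each $i\ne j$. By Lemma 1, every feasible singleton design has
$$n_{\{j\}}\ge\frac2{\mathrm{kl}(\bar T_j,1/2)}\ge\frac{1-O(\epsilon)}{\theta^2}.$$
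Summing over $j$ completes the proof of Proposition 1. □

### B.2 PROOF OF THE LIBRARY LOWER BOUND

If $\log_2(L+\log N)+10\log_2K\ge K$, apply (1) to any law with gap at least $1/K$. Otherwise take $M=\lceil K^6(L+\log N)\rceil$, so that
$$s\le\log_2(L+\log N)+10\log_2K<K.$$
Let $c$ be the maximum, over regular tables, of the smallest expected cost in the library. By Proposition 1, it suffices to prove
$$c\ge(1-O(\epsilon))KL/\theta^2.\tag{5}$$
We may assume $c\le KL/\theta^2$. Some library member has expected cost at most $c$ on a set $G$ of regular tables with $P(G)\ge1/(2N)$. Fix that member.

**Presampling.** Put $\eta=K^{-4}$. Among partial assignments $z$ to the table entries, choose one of maximum size satisfying
$$P(z\mid G)\ge e^{\eta|z|}P(z).$$
The empty assignment qualifies. Since $P(z\mid G)\le2NP(z)$, we have $|z|\le K^4\log(2N)\le M/K^2$.

Call the unassigned entries *free*. Define $P_0=P(\cdot\mid z)$ and $P_1=P(\cdot\mid z,G)$. By maximality, every partial assignment $v$ to free entries satisfies
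$$P_1(v)\le e^{\eta|v|}P_0(v).\tag{6}$$

**Alternatives.** Let $Q_j$ be the product prior obtained from $P_0$ by changing the means of the free entries in column $j$ to $1/2+\epsilon\theta$. Under $Q_j$, the expectation of $\bar T_j$ is at least $1/2+\epsilon\theta/2$. Hence
$$Q_j(\bar T_j\le1/2)\le e^{-\epsilon^2\theta^2M/2}\le\delta.$$
The certifier returns retention with probability at most $2\delta$ under $Q_j$, and at least $1-\delta$ under $P_1$.

Augment its transcript with its random seed and the index of every sampled row. Write $\mathbb P_0,\mathbb P_1,\mathbb Q_j$ for the transcript laws under the three priors. Data processing gives
$$D(\mathbb P_1\|\mathbb Q_j)\ge(1-\delta)\log\frac1{2\delta}-\log2\ge(1-\epsilon)L.\tag{7}$$

**Information in a transcript.** Let $v$ be the assignment of free entries revealed before stopping. Let $V_j$ count its entries in column $j$, and let $V=\sum_jV_j$. An evaluation reveals a table entry only when the incumbent fails. This has probability $1/2$ given the past and the chosen action, so
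$$\mathbb E_1V\le c/2.\tag{8}$$

Transcripts are finite $\mathbb P_1$-almost surely. The likelihood of a finite transcript is the prior probability of $v$ times a factor common to all three priors. Put $\Lambda_j=\log(P_0(v)/Q_j(v))$. By (6) and (8),
$$D(\mathbb P_1\|\mathbb P_0)\le\eta\,\mathbb E_1V\le\frac L{32K},\qquad D(\mathbb P_1\|\mathbb Q_j)=D(\mathbb P_1\|\mathbb P_0)+\mathbb E_1\Lambda_j.\tag{9}$$

Under $\mathbb P_0$, each newly revealed free entry is a fresh Bernoulli variable. Each such entry in column $j$ adds to $\Lambda_j$ an increment whose range has length at most $5\theta$ and whose mean is
$$d=\mathrm{kl}(1/2-\theta,1/2+\epsilon\theta)=(2+O(\epsilon))\theta^2.$$
Set $Z=\epsilon(\Lambda_j-dV_j)-4\epsilon^2\theta^2V_j$. Hoeffding's lemma and optional stopping give $\mathbb E_0[e^Z;\text{ the certifier stops}]\le1$. The variational inequality then gives $\mathbb E_1Z\le D(\mathbb P_1\|\mathbb P_0)$. Substituting in (9),
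$$D(\mathbb P_1\|\mathbb Q_j)\le(2+O(\epsilon))\theta^2\,\mathbb E_1V_j+\frac L{\epsilon K}.$$
With (7), this yields $\mathbb E_1V_j\ge(1-O(\epsilon))L/(2\theta^2)$. Summing over $j$ and using (8) proves (5). □

### B.3 PROOF OF THE FAMILY-SELECTION BOUND

Define $p^\circ$ like $p_T$, but with independent $\mathrm{Bernoulli}(1/2-\theta)$ candidate outcomes when $Y_B=0$. Its gap is $2/K$. Put $d_0=\frac12\mathrm{kl}(1/2-\theta,1/2)$.

Changing only candidate $j$'s rescue probability to $1/2$ gives divergence $d_0\mathbf 1\{j\in S\}$ under action $S$. Lemma 1 therefore gives $C^\star(p^\circ)\ge K/d_0$. The singleton design $n_{\{j\}}=1/d_0$ is feasible, by the chain rule for cascade alternatives and Pinsker's inequality for replacement alternatives. Thus $R(p^\circ)=1$.

Take $M=\lfloor2^{(1-A_1\epsilon)K/r}\rfloor$ for a sufficiently large absolute constant $A_1$. Proposition 1 gives $R(p_T)\ge r$ for every regular table.

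When $T\sim P$, a sample of $m$ prompts from $p_T$ can be coupled to a sample from $p^\circ$ so that they agree unless a row repeats. Their total variation distance is at most $m^2/(2M)$. A successful test needs this distance to be at least $1/3-o(1)$, so $m=\Omega(\sqrt M)$. Since $\epsilon$ is arbitrarily small, Corollary 1 follows. □

## C SUPPLEMENTARY MATERIAL FOR SECTION 5

### C.1 ANALYSIS OF REGRESS-AND-CERTIFY

We use two known results.

*Empirical Bernstein bounds* (Maurer and Pontil, 2009, Theorems 4 and 10). From $t\ge2$ independent copies of $Z\in[-6,6]$, and for $\ell\ge1$, one can compute a bound that satisfies, with probability at least $1-e^{-\ell}$,
$$\mathbb EZ\le\mathrm{UCB}(Z)\le\mathbb EZ+O\big(\sqrt{\ell\operatorname{Var}(Z)/t}+\ell/t\big).\tag{10}$$

*Truncated least squares* (Mourtada et al., 2021, Theorem 1). Suppose the response lies in $[-3,3]$, there are $d$ covariates with any distribution, and there are $t$ independent samples. The expected squared error of minimum-norm least squares, truncated to $[-3,3]$, exceeds that of the best linear predictor by at most $72d/(t+1)$.

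**Correctness and phase cost.** Phase $i$ computes at most $K^2$ bounds, each for a function chosen before the relevant sample is drawn. All satisfy (10) except with probability $\delta/(Ki^2)$. When they do, $U(b,a)\ge\mathbb E_p(u_b-u_a)$. An output has a negative upper bound against every rival, so the total error probability is at most $\delta$.

Since $\ell\ge\log K$, a phase costs
$$O\big(KC+K\mu\ell+k^2s^2C\ell+wC\ell\big)=O(KC\ell/\log K).\tag{11}$$

**Consequences of a cheap design.** Fix a phase with $C>C^\star(p)$ and a feasible design $n$ of cost at most $C$. Put $\xi=c_0/(4C)$. For $b\ne\star$, Lemma 1 gives
$$\mathbb E_qg_b\le\xi\quad\Longrightarrow\quad I_n(q)\ge1/2.\tag{12}$$
Taking $q=p$ shows that $\Delta_b>\xi$.

Work in $L^2(p)$, and let $P_S$ denote conditional expectation given $Y^S$. This projection has rank at most $2^{|S|+1}$. Hence
$$\Sigma=\sum_{|S|\le s}n_SP_S\quad\text{has}\quad\operatorname{tr}\Sigma\le2^{s+1}C,\qquad\text{while}\quad\sum_{|S|>s}n_S\le\mu.$$

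Suppose $\phi$ has mean zero, $|\phi|\le1/2$, and $|\langle\phi,g_b\rangle|\ge\Delta_b$ for some $b\ne\star$. Apply Lemma 1 with $t=0$ to one of the laws $p(1\pm\phi)$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$1\le\sum_Sn_S\|P_S\phi\|^2\le\langle\phi,\Sigma\phi\rangle+\mu\|\phi\|^2.\tag{13}$$

If $\operatorname{Var}(g_b)\ge12\Delta_b$, the first inequality applied to $\phi=\Delta_b(g_b-\Delta_b)/\operatorname{Var}(g_b)$ gives $\operatorname{Var}(g_b)\le C\Delta_b^2$. Otherwise we use $\Delta_b>\xi$. In both cases,
$$\operatorname{Var}(g_b)=O(C\Delta_b^2),\qquad 1/C=O(\Delta_b).\tag{14}$$
For large $\kappa$, it follows that $\star$ is the unique winner of any direct comparison containing it, provided the bounds (10) hold.

**Lemma 2 (Few unresolved rivals).** *In such a phase, fix $H$ and $a\in H$. The expected number of $b\ne\star$ with $\Delta_b\ge\Delta_a$ and $U(b,a)\ge\Delta_a$ is $O(K^{7/8}\log K)$.*

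*Proof.* Consider only configurations $b\ne\star$ with $\Delta_b\ge\Delta_a$. For these, (14) gives $\operatorname{Var}(u_b-u_a)=O(C\Delta_b^2)$. Failures of (10) contribute $O(1)$ to the expected count. Put $\Delta_0=4\sqrt k/\mu$.

*Large gaps.* Let $\mathcal B$ consist of the configurations under consideration with $\Delta_b\ge\Delta_0$. For $b\in\mathcal B$, define
$$x_b=\frac{g_b-g_a-(\Delta_b-\Delta_a)}{2\Delta_b},\qquad\text{so that }|x_b|\le3/\Delta_0.$$
For a list $J$, put
$$\mathcal R(b\mid J)=\min_\beta\Big\{\Big\|x_b-\sum_{b'\in J\cap\mathcal B}\beta_{b'}x_{b'}\Big\|^2+\mu(1+\|\beta\|_2^2)\Big\}.$$
Call $b$ *novel* for $J$ if $b\in\mathcal B$ and $\mathcal R(b\mid J)>4\mu$. Enlarging $J$ cannot create novelty.

We claim that a list of length $k$ has at most $s2^{s+1}$ terms that are novel for their predecessors. Let $b_1,\dots,b_t$ be those terms. Apply Gram–Schmidt, without normalization, to the vectors $(x_{b_l},\sqrt\mu\,e_l)$ in $L^2(p)\oplus\mathbb R^k$. The $l$th residual has the form $(r_l,\sqrt\mu\,\gamma)$, where $r_l=\sum_{l'\le l}\gamma_{l'}x_{b_{l'}}$ and $\gamma_l=1$. Its squared norm is $\mathcal R_l=\mathcal R(b_l\mid b_1,\dots,b_{l-1})>4\mu$. Orthogonality and Cauchy–Schwarz give
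$$\langle r_l,x_{b_l}\rangle=\mathcal R_l-\mu,\qquad |r_l|\le\frac3{\Delta_0}\sqrt{k\mathcal R_l/\mu}.$$

Thus $\phi=r_l/(\mathcal R_l-\mu)$ has mean zero and satisfies $|\phi|\le2\sqrt k/(\mu\Delta_0)=1/2$. Moreover,
$$\langle\phi,g_{b_l}-g_a\rangle=2\Delta_{b_l}\ge\Delta_{b_l}+\Delta_a.$$
So (13) applies, either through $b_l$ or, if $a\ne\star$, through $a$. It yields
$$\frac{\langle r_l,\Sigma r_l\rangle}{\mathcal R_l}\ge\frac{(\mathcal R_l-\mu)^2}{\mathcal R_l}-\mu\ge\mu.$$
The normalized residuals are orthonormal, so the left sides sum to at most $\operatorname{tr}(\Sigma\oplus0)\le2^{s+1}C$. This proves the claim.

For independent uniform draws, the probability that the next draw is novel is nonincreasing. The expected number of configurations novel for the final list $J$ is therefore at most
$$|\Pi|\,s2^{s+1}/k=O(K^{7/8}\log K).$$

If $b\in\mathcal B$ is not novel, some linear predictor in COMPARE has squared error at most $16\mu\Delta_b^2$. Each fitted predictor then has expected squared error at most
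$$16\mu\Delta_b^2+72(k+2)/\mu\le30\mu\Delta_b^2.$$
This also holds for an empty batch, since then $\mu<1$. By Markov's inequality and independence, some batch has error at most $60\mu\Delta_b^2$, except with probability $2^{-s}=O(K^{-1/8})$.

That predictor has variance $O(C\Delta_b^2)$. Since $1/\mu\le\Delta_b$, the bounds (10) give
$$U(b,a)\le\Delta_a-\Delta_b+O(\Delta_b/\sqrt\kappa)<\Delta_a.$$

*Small gaps.* Now suppose $\Delta_b<\Delta_0$. Set aside retention and any configuration that shares a candidate with $\star$; there are at most three of these. Let $j$ be the candidate used by $b$. The function $u_b^+-u_b$ is the indicator of an event. Let $\omega$ be its probability.

If $\omega\le\Delta_b-\xi/2$, then $u_b^+-u_a$ has mean at most $\Delta_a-\xi/2$ and variance $O(C\Delta_0^2)=O(ks^2/C)$. Its bound from sample 2 has width $O(1/(C\sqrt\kappa))<\xi/2$. Hence $U(b,a)<\Delta_a$.

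Otherwise put $t=(\Delta_b-\xi)/\omega\in(0,1)$, and note that $(1-t)\omega>\xi/2$. Obtain $q$ from $p$ by switching $Y_j$ to 1 with probability $t$ on the event $\{u_b^+>u_b\}$. Then $\mathbb E_qg_b=\xi$, and
$$D(p\|q)\le\omega\log\frac1{1-t}\le t\omega\left(1+\frac{t\omega}{(1-t)\omega}\right)\le\frac{3\Delta_0^2}\xi.$$
Only actions containing $j$ detect this change. By (12), $\sum_{S\ni j}n_S\ge\xi/(6\Delta_0^2)$. These sums total at most $C$ over all $j$, so this case contains $O(C\Delta_0^2/\xi)=O(ks^2)$ configurations. □

**Proof of Theorem 3.** Consider a phase with $C>C^\star(p)$, and let $a$ be a best member of $H$. When the bounds are valid, $\star$ has shortlist score at least $\Delta_a$. Any other $b$ with such a score either has $\Delta_b<\Delta_a$ or is counted by Lemma 2. The expected number of the first kind is at most $|\Pi|/(k+1)$.

By Markov's inequality, $\star$ is shortlisted with probability $1-o(1)$. It then wins step 2. Lemma 2 with $a=\star$ shows that step 3 leaves at most $w$ rivals with probability $1-o(1)$, and $\star$ then wins step 4.

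Every such phase therefore stops with probability at least $3/4$. If $i_0$ is the first of them, (4) gives $2^{i_0}=O(C^\star(p))$. Phase $i\ge i_0$ is reached with probability at most $4^{-(i-i_0)}$. Summing (11) proves the cost bound and almost-sure termination. □

### C.2 PROOF OF THE CALIBRATION–COST TRADEOFF

Set
$$\bar C=K^{2\nu+3},\qquad \zeta=\frac1{K^4\bar C},\qquad \Lambda=\log(1/\zeta),\qquad \rho=\epsilon/\Lambda.$$
Let $F=[K]$, and let $\mathcal Z_s$ consist of $F$ and the actions of size at most $s$.

**Plans.** A *plan* specifies a leader $a$ and a distribution $\alpha$ on $\mathcal Z_s$ with $\alpha_F\ge\zeta$. For each $b\ne a$, it also specifies a number $\lambda_b\in[0,1/c_0]$ and functions $W_{b,S}(Y^S)\in[\zeta,1/\zeta]$ such that
$$\sum_S\alpha_SW_{b,S}(y)=1+\lambda_b\big(u_a(y)-u_b(y)\big)\qquad\text{for every }y.\tag{15}$$
Its growth rate and value under $p$ are
$$\psi_p=\min_{b\ne a}\frac{1-\sum_S\alpha_S\mathbb E_pW_{b,S}^{-\rho}}\rho,\qquad v_p=\frac{\psi_p}{\sum_S\alpha_S|S|}.$$

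**The certifier.** Choose a plan maximizing $v_{\hat p}$, where $\hat p$ is the empirical calibration law. A maximizer exists by compactness. Draw actions $S_1,S_2,\dots$ independently from $\alpha$, and return $a$ as soon as
$$\min_{b\ne a}\ \prod_{i\le t}W_{b,S_i}\ge2/\delta.$$
Put $\beta=\log(2/\delta)+\log(2K)/\rho$. If the rule has not stopped after $t_0=\lceil2\bar C(\beta+\Lambda/\rho)\rceil$ rounds, run REGRESS-AND-CERTIFY at level $\delta/2$.

If $a$ is suboptimal, fix a better configuration $b$. By (15), its product is a nonnegative supermartingale. Ville's inequality bounds the probability that the first stage returns $a$ by $\delta/2$. The certifier is therefore $\delta$-correct for every history.

**A good plan exists.** Start with a feasible design of cost at most $(1+\epsilon)C^\star(p)$. Move the mass of all actions larger than $s$ to $F$, which preserves feasibility by data processing. Then spend a further fraction $\epsilon$ of the cost on $F$. By (4), the resulting design $n$ has cost
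$$C'\le(1+\epsilon)^2(K/s)\,C^\star(p)\le\bar C.$$
Let $n_0=\sum_Sn_S$ and $\alpha=n/n_0$. Then $\alpha_F\ge1/(2K^2)$. Take $a=\star$ and fix $b\ne\star$.

For a law $q$, write $\tilde q=(1-\zeta)q+\zeta p$. Choose $q$ to minimize $\sum_S\alpha_SD(p_S\|\tilde q_S)$ subject to $\mathbb E_qg_b\le0$, and call the minimum $\Phi$. Since $\mathbb E_{\tilde q}g_b\le3\zeta$, Lemma 1 gives
$$\Phi\ge(1-\epsilon)/n_0.\tag{16}$$

Let $W_S=p_S/\tilde q_S$ on the support of $p_S$, and $W_S=0$ elsewhere. Then $W_S\le1/\zeta$. Put $\bar W=\sum_S\alpha_SW_S$. The gradient of the objective at $q$ is $-(1-\zeta)\bar W$, so $q$ maximizes the expectation of $\bar W$ over the constraint set.

We have $\mathbb E_{\tilde q}\bar W=1$, and Jensen's inequality gives $\mathbb E_p\bar W\ge1$. Hence $\mathbb E_q\bar W\le1$. Linear programming duality supplies $\lambda\ge0$ such that
$$\bar W\le1+\lambda g_b\quad\text{pointwise}.$$
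Evaluating at $y^-$ shows that $\lambda\le1/c_0$.

Let $X=\log W_S(Y^S)$, where $S\sim\alpha$ and $Y\sim p$ are independent. Then $\mathbb EX=\Phi$, $\mathbb Ee^{-X}\le1$ and $X\le\Lambda$. The function $\varphi(x)=e^{-x}-1+x$ satisfies
$$\varphi(\rho x)\le\rho^2\Lambda\,\varphi(x)\qquad(x\le\Lambda).$$
For $x\le0$ this follows from the power series. For $x\ge0$ it follows from $x^2/(2+x)\le\varphi(x)\le x^2/2$ and $\Lambda\ge2$. Since $\mathbb E\varphi(X)\le\Phi$,
$$\mathbb Ee^{-\rho X}=1-\rho\Phi+\mathbb E\varphi(\rho X)\le1-(1-\epsilon)\rho\Phi.\tag{17}$$

Set $W_{b,S}=(1-\zeta)W_S+\zeta$ and $\lambda_b=(1-\zeta)\lambda$. Then increase $W_{b,F}$ pointwise until (15) holds with equality. Its values remain at most $2K^2(1+3/c_0)\le1/\zeta$. Doing this for every $b$ defines a plan.

Because $W_{b,S}\ge(1-\zeta)W_S$, the moment in (17) increases by at most $2\rho\zeta$. By (16), the plan satisfies
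$$\psi_p\ge\frac{(1-\epsilon)^2}{n_0}-2\zeta,\qquad v_p\ge\frac{1-3\epsilon}{C'}.\tag{18}$$

**A good plan can be learned.** Let $\mathcal H$ be the convex hull of all $\{-1,1\}$-valued functions of a single $Y^S$ with $|S|\le s$. There are at most $2^{K+2^{s+1}}$ such functions. The Rademacher complexity of $\mathcal H$ on $m$ samples is therefore $O(\sqrt{(K+2^s)/m})$.

For every plan,
$$\sum_{S\ne F}\alpha_SW_{b,S}^{-\rho}\in\zeta^{-1}\mathcal H,\qquad W_{b,F}\in2\zeta^{-2}\mathcal H.$$
The second inclusion follows by solving (15) for $W_{b,F}$, because $u_a-u_b$ involves at most two candidates.

The map $x\mapsto\max(x,\zeta)^{-\rho}$ is $\zeta^{-2}$-Lipschitz, and $1/\rho\le1/\zeta$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{\text{plans}}|v_{\hat p}-v_p|=O\Big(\zeta^{-5}\sqrt{(K+2^s)/m}\Big).$$
This is at most $\zeta^2$ when $m\ge2^sK^A$ and $A$ is large enough. By Markov's inequality and (18), with probability at least $1-\zeta$ the selected plan satisfies
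$$v_p\ge(1-4\epsilon)/C'.\tag{19}$$

**Expected cost.** Condition on (19), and let $\tau$ be the stopping time without the cutoff. Markov's inequality for the negative moments of the products gives
$$\mathbb P(\tau>t)\le2K(2/\delta)^\rho e^{-\rho\psi_pt}=e^{-\rho(\psi_pt-\beta)}.$$
Summing this bound and using $\psi_p\le1/\rho$ yields $\mathbb E\tau\le(\beta+2/\rho)/\psi_p$. By Wald's identity, the first stage has expected cost at most
$$\frac{\beta+2/\rho}{v_p}\le\frac{C'}{1-4\epsilon}\Big(L+O(\epsilon^{-1}\log^2K)\Big).$$

Since $\psi_p\ge v_p\ge1/(2\bar C)$, the fallback is used with conditional probability at most $\zeta$. Its expected cost is $O(\bar CL)$, by Theorem 3 and (4). The fallback and the histories violating (19) together contribute
$$O\big(\zeta(Kt_0+\bar CL)\big)=O(L/K)=O(\epsilon\,C^\star(p)L).$$
Enlarging $A$ if necessary proves Theorem 4. □

### C.3 PROOF OF THE OVERHEAD FORMULAS

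Write $x=m+L$. Theorem 2 with $N=2^{m(K+1)}$ gives
$$\Gamma_m\ge(1-o(1))\max\left\{1,\frac K{\log_2x+11\log_2K}\right\}.$$
This proves the lower bounds in (2) and (3).

If $x\le K^{2A+8}$, Theorem 3 and (4) give $\Gamma_m=O(K/\log K)$, as required in (2).

Otherwise take
$$s=\min\big\{K,\lfloor\log_2x-(A+3)\log_2K\rfloor\big\}.$$
Then $s\ge\min\{K,\frac12\log_2x\}$ and $2^sK^A\le x/K^3$. If $m\ge L$, the free prompts suffice for Theorem 4. If $m<L$, buy the required prompts with full feedback. This costs at most $2L/K^2=o(C^\star(p)L)$.

Theorem 4 with $\epsilon=1/8$ now gives $\Gamma_m=O(K/s)$ when $L\ge\log^2K$. For $m=0$ this condition holds automatically, since $L=x>K^{2A+8}$. This proves (2).

In the regime of (3), choose $\epsilon=\max\{1/K,\log K/\sqrt L\}$. Then $\epsilon\to0$, $\epsilon^{-1}\log^2K=o(L)$, and $s=(1-o(1))\min\{K,\log_2x\}$. Theorem 4 gives the matching upper bound. □
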